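# A QUADRATICALLY CONVERGENT ELIMINATION METHOD USING THE FEWEST EVALUATIONS POSSIBLE WITHOUT MEMORY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We consider $N$ real equations in $N$ unknowns,

$$f_i(x)=f_i(x_1,\dots,x_N)=0,\qquad i=1,\dots,N, \tag{1.1}$$

near a root $r$ at which the Jacobian matrix is nonsingular. An *evaluation* is the computation of one component $f_i$ at one point. Brown [4] proved local quadratic convergence, for twice continuously differentiable systems, of a method which linearizes the equations one after another. Its difference form takes $N(N+3)/2$ evaluations per step. We obtain the same convergence from a number of evaluations adapted to the structure of the system, and we prove that no method without memory can use fewer.

Suppose that for each $i$ we know a subspace $T_i\subseteq\mathbb R^N$ containing $\nabla f_i(r)$. If $f_i$ involves only certain unknowns, $T_i$ is the corresponding coordinate subspace. If nothing is known, $T_i=\mathbb R^N$. For a set $I$ of equations and $i\notin I$, put

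$$d(i,I)=\min_{H\subseteq I}\Big[\dim\Big(T_i+\sum_{j\in H}T_j\Big)-|H|\Big]. \tag{1.2}$$

For an ordering $\pi$ of the equations, put

$$c_\pi=N+\sum_{l=1}^N d(\pi_l,\{\pi_1,\dots,\pi_{l-1}\}),\qquad c=\min_\pi c_\pi . \tag{1.3}$$

We prove two results for every integer $k\ge0$.

(i) Under Brown's hypotheses, slightly weakened, an elimination method with at most $c+kN$ evaluations per step converges locally with order at least $k+2$ (Theorem 6.1).

(ii) A method without memory which uses fewer than $c+kN$ evaluations per step has order at most $2^k$, already on polynomial systems with the given structure. The method may be adaptive and randomized; its rules must be Borel measurable (Theorem 7.1).

For such methods, **quadratic convergence therefore costs exactly $c$ evaluations per step, and cubic convergence costs exactly $c+N$.** The number $c$ is smaller than Brown's count whenever some $T_i\ne\mathbb R^N$, and it can be linear in $N$ for an irreducible Jacobian that is more than half full. When all $T_i=\mathbb R^N$, Brown's count cannot be lowered, and $N-1$ further evaluations cannot raise his order.

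Arithmetic is exact throughout, and only evaluations are counted. The lower bounds do not apply to methods, such as secant methods, which carry information from one step to the next.

**2. Notation.** Norms are Euclidean, $J$ is the Jacobian matrix of $f$, and $P_V$ is the orthogonal projection onto $V$. We abbreviate $P_{T_i}$ to $P_i$. We always assume that some nonsingular matrix has its $i$th row in $T_i$ for every $i$. Almost every matrix with such rows is then nonsingular, and $d(i,I)\ge1$.

*Hypothesis* (H) consists of three conditions:

(1) $f(r)=0$, $f$ is continuously differentiable near $r$, and $\|J(x)-J(r)\|=O(\|x-r\|)$;

(2) $J(r)$ is nonsingular;

(3) the $i$th row of $J(r)$ lies in $T_i$ for each $i$.

Condition (1) holds at any root of a twice continuously differentiable system. Condition (3) is void when all $T_i=\mathbb R^N$. The letter $C$ denotes positive constants which may change from line to line.

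**3. Earlier Methods and Bounds.** Our starting point is the following result.

THEOREM 3.1 (Brown [4]). *If $f$ is twice continuously differentiable near a root $r$ and $J(r)$ is nonsingular, then the elimination method of [4], with exact derivatives, converges locally and quadratically to $r$.*

Brown and Dennis [5] treated the difference form. Brent [2] introduced an orthogonal variant and reused each elimination, obtaining order $k+2$ from $N(N+3)/2+kN$ evaluations. We borrow his refinement in Section 5. Martínez [13] generalized both methods.

Several ways of using structure are known. Newton's method with differences needs only $N+\sum\dim T_i$ evaluations; the description of structure by subspaces is familiar from Griewank and Toint [11]. Block triangular systems are treated in [8], and nearly triangular systems can be reduced by tearing [17]. I know of no earlier determination of the exact cost for an arbitrary structure.

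The closest lower bound is that of Rabin [15], who showed that about $N^2/2$ scalar products with the rows are needed to solve a full linear system exactly. Lemma 7.1 below is a quantitative counterpart for arbitrary $T_i$. For $N=1$ we have $c=2$, and (ii) becomes the function-value case of the conjecture of Kung and Traub [12], which Colbrook [7] has proved in general. The recent bounds of [6] and [9] count whole vectors, whole Jacobians or matrix-vector products, rather than single components.

Two devices in Section 7 are standard. One is conditioning a Gaussian matrix on adaptive queries, as in [1]. The other is perturbing a function by a polynomial which vanishes at the points already used, as in [3].

**4. Description of the Method.** Fix an ordering $\pi$ and renumber the equations so that it is $1,\dots,N$. Let $x$ be the current approximation. At its $i$th stage, Brown's method differentiates $f_i$ in $N-i+1$ directions. Only the projections of these directions onto $T_i$ matter, and those projections may be linearly dependent. We measure along a basis of their span. We also keep the estimated gradient inside $T_i$, so that errors in the difference quotients cannot destroy the dependences at later stages.

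*Step 0.* Evaluate $f_1(x),f_2(x),\dots$ until a nonzero value appears, and let $h$ be its modulus. If all $N$ values vanish, return $x$. Otherwise put $y_1=x$ and $U=\{1,\dots,N\}$, and let $s_j$ be the $j$th coordinate vector.

*Step $i$, for $i=1,\dots,N$.* Apply the Gram–Schmidt process to obtain an orthonormal basis $v_1,\dots,v_\rho$ of $\operatorname{span}\{P_is_j:j\in U\}$. Form

$$g_i=\sum_{l=1}^{\rho}\frac{f_i(y_i+hv_l)-f_i(y_i)}{h}\,v_l\ \in T_i . \tag{4.1}$$

Let $j^*$ be the first index in $U$ which maximizes $|g_i\cdot s_j|$. If the pivot $g_i\cdot s_{j^*}$ is zero, return $x$. Otherwise put

$$u_i=\frac{s_{j^*}}{g_i\cdot s_{j^*}},\qquad y_{i+1}=y_i-f_i(y_i)u_i . \tag{4.2}$$

Remove $j^*$ from $U$, and replace each remaining $s_j$ by $s_j-(g_i\cdot s_j)u_i$.

The new approximation is $y_{N+1}$. We call this process *Algorithm A*.

REMARK. The quotients in (4.1) may be replaced by the directional derivatives $\nabla f_i(y_i)\cdot v_l$, each counted as one evaluation. The proofs in Sections 4–6 are unchanged. If $\nabla f_i\in T_i$ everywhere, the numbers $g_i\cdot s_j$ are then Brown's reduced partial derivatives, and Algorithm A produces his iterates. Thus Theorem 6.1 will contain Theorem 3.1.

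EXAMPLE. Let $N=4$. Suppose that $f_1$ involves $x_1,x_2$, that $f_2$ involves $x_1,x_2,x_3$, and that $f_3,f_4$ involve all the unknowns. The four steps use at most $2,2,2,1$ directions, for a total of 11 evaluations. Brown's method takes 14, and Newton's method with sparse differences takes 17.

The number of directions is governed by a rank formula.

LEMMA 4.1. *Let $i\notin I$, let the vectors $a_j\in T_j$ $(j\in I)$ be linearly independent, and let $K$ be their common orthogonal complement. Then $\dim P_iK\le d(i,I)$. Equality holds for almost every choice of the $a_j$.*

*Proof.* Write $T_H=\sum_{j\in H}T_j$. We have

$$\dim P_iK=\dim T_i-\dim(T_i\cap K^\perp)=\dim(T_i+K^\perp)-|I| .$$

For $H\subseteq I$, the space $T_i+K^\perp$ lies in the span of $T_i+T_H$ and the $a_j$ with $j\in I\setminus H$. Its dimension is therefore at most $\dim(T_i+T_H)+|I|-|H|$. This proves the inequality.

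For equality we use Rado's theorem in its defect form [16], [14]: given subspaces $V_j$ $(j\in I)$ of a finite-dimensional space, the largest rank of a family $v_j\in V_j$ is

$$\min_{H\subseteq I}\Big[\dim\sum_{j\in H}V_j+|I|-|H|\Big].$$

Applied to the images of the $T_j$ in $\mathbb R^N/T_i$, it shows that the largest dimension of $T_i+\operatorname{span}\{a_j\}$ is $d(i,I)+|I|$. This dimension is attained, and the $a_j$ are independent, outside a proper algebraic set. ∎

THEOREM 4.1. *Assume* (H), *and write $a_i=\nabla f_i(r)$ and $\varepsilon=\|x-r\|$. If $\varepsilon>0$ is small enough, Algorithm A completes all $N$ steps, and*

$$\|u_i\|\le C,\qquad a_i\cdot u_i=1+O(\varepsilon),\qquad a_l\cdot u_i=O(\varepsilon)\quad(l<i). \tag{4.3}$$

*The constants do not depend on which pivots are chosen.*

*Proof.* The root is isolated, so $0<h\le C\varepsilon$. The multipliers $(g_i\cdot s_j)/(g_i\cdot s_{j^*})$ have modulus at most 1, so $\|s_j\|\le2^N$ throughout. Each remaining $s_j$ has coordinate 1 at $j$ and coordinate 0 at the other indices in $U$.

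Assume inductively that at the start of Step $i$

$$\|y_i-r\|=O(\varepsilon),\qquad a_l\cdot s_j=O(\varepsilon)\quad(l<i,\ j\in U). \tag{4.4}$$

By condition (1), the quotient in (4.1) equals $a_i\cdot v_l+O(\varepsilon)$. Both $g_i$ and $a_i$ lie in $T_i$, and $P_is_j$ lies in the span of the $v_l$. Hence

$$(g_i-a_i)\cdot s_j=(g_i-a_i)\cdot P_is_j=O(\varepsilon). \tag{4.5}$$

Since $|U|=N-i+1$, some $v=\sum_{j\in U}t_js_j$ with $\max|t_j|=1$ is orthogonal to $a_{i+1},\dots,a_N$. It satisfies $\|v\|\ge1$, so $\|J(r)v\|\ge\|J(r)^{-1}\|^{-1}$. By (4.4) the first $i-1$ components of $J(r)v$ are $O(\varepsilon)$, and consequently

$$|a_i\cdot v|\ge\|J(r)^{-1}\|^{-1}-O(\varepsilon).$$

By (4.5), for small $\varepsilon$ the pivot has modulus at least $(2N\|J(r)^{-1}\|)^{-1}$. Now (4.3) follows from (4.2), (4.4) and (4.5). The new $s_j$ are bounded combinations of the old ones and are orthogonal to $g_i$. Also $f_i(y_i)=O(\varepsilon)$. Thus (4.4) holds at Step $i+1$. ∎

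**5. The Iteration Function.** With the vectors $u_i$ computed at $x$, define a *sweep* $G$ by

$$z_1=z,\qquad z_{i+1}=z_i-f_i(z_i)u_i\quad(i=1,\dots,N),\qquad G(z)=z_{N+1}. \tag{5.1}$$

Algorithm A returns $G(x)$. Following Brent [2], we may append $k$ further sweeps. The iteration is then

$$x^{n+1}=F_k(x^n),\qquad F_k(x)=G^{k+1}(x), \tag{5.2}$$

with $F_k(x)=x$ if Algorithm A stops early.

THEOREM 5.1. *The computation of $F_k(x)$ takes at most $c_\pi+kN$ evaluations.*

*Proof.* If $f_1(x)=\dots=f_{i-1}(x)=0$, then $y_i=x$. Each value found in Step 0 is therefore one of the $N$ values $f_i(y_i)$ allowed for in (1.3).

At the start of Step $i$, the vectors $g_l\in T_l$ $(l<i)$ are independent, because $g_l\cdot u_l=1$ and $g_l\cdot u_{l'}=0$ for $l'>l$. The remaining $s_j$ are orthogonal to all of them. Lemma 4.1 gives $\rho\le d(i,\{1,\dots,i-1\})$. Summing over $i$ gives at most $c_\pi$ evaluations, and each further sweep takes $N$. ∎

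**6. Local Convergence of the Method.** We first estimate the effect of one sweep.

LEMMA 6.1. *In the setting of Theorem 4.1, if $\|z-r\|\le\varepsilon$, then $\|G(z)-r\|\le C\varepsilon\|z-r\|$.*

*Proof.* Put $e=\|z-r\|$. Since the $u_i$ are bounded, the points in (5.1) satisfy $\|z_i-r\|=O(e)$ and $f_i(z_i)=O(e)$. By condition (1),

$$f_i(z_i)=a_i\cdot(z_i-r)+O(e^2).$$

Using (4.3), we obtain for every $i$

$$a_i\cdot(G(z)-r)=a_i\cdot(z_i-r)-\sum_{l\ge i}f_l(z_l)\,a_i\cdot u_l=O(e^2)+O(\varepsilon e).$$

The lemma follows because $e\le\varepsilon$ and $J(r)$ is nonsingular. ∎

THEOREM 6.1. *Assume* (H), *and fix an ordering $\pi$ and an integer $k\ge0$. For all $x$ sufficiently near $r$,*

$$\|F_k(x)-r\|\le C\|x-r\|^{k+2}.$$

*Hence (5.2) converges to $r$ from every sufficiently close starting point. With a minimizing ordering, a step takes at most $c+kN$ evaluations.*

*Proof.* We have $F_k(r)=r$. For $x\ne r$, take $\varepsilon$ so small that the factor $C\varepsilon$ in Lemma 6.1 is at most $1/2$, and apply that lemma $k+1$ times. This gives the estimate and shows that each step at least halves the error. The count is Theorem 5.1. ∎

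**7. Optimality of the Number of Evaluations.** We compare Algorithm A with the following class of methods.

DEFINITION 7.1. A *method with $q$ evaluations* receives a point $x$ and an independent random seed $\omega$. For $t=1,\dots,q$ it chooses an index $i_t$ and a point $z_t\in\mathbb R^N$, and is told $f_{i_t}(z_t)$. It then returns a point $\Phi(x)=z_{q+1}$. Each choice is a Borel function of $x$, $\omega$ and the earlier answers. The rules may depend on the $T_i$.

Deterministic methods are included. A method which sometimes uses fewer evaluations can be padded with useless ones.

Fix an orthonormal basis of each $T_j$. Our test systems are

$$f_j(z)=a_j\cdot(z-r)+b_j(z-r), \tag{7.1}$$

where $a_j\in T_j$, and $b_j(v)$ is a polynomial in the coordinates of $P_jv$ with terms of degrees $2,\dots,k+1$. For $k=0$ we take $b_j=0$. Such a system satisfies (H) whenever the matrix $A$ with rows $a_j$ is nonsingular.

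THEOREM 7.1. *Let $k\ge0$ be an integer, and consider any method with $q<c+kN$ evaluations. For almost every choice of $r$ and of the coefficients in (7.1), the ratio*

$$\|\Phi(x)-r\|\big/\|x-r\|^{2^k} \tag{7.2}$$

*does not tend to zero as $x\to r$, even in probability over the seed. For $k=0$ this remains true if an evaluation may also be a directional derivative of one component.*

We shall use two elementary facts.

(G1) Let $X$ be standard normal in a Euclidean space. Suppose that $X\cdot v_1,X\cdot v_2,\dots$ are observed, each $v_t$ being a Borel function of the earlier answers. Given the first $t$ answers, the projection of $X$ onto the orthogonal complement of $v_1,\dots,v_t$ is standard normal in that complement. This follows by induction from the independence of orthogonal components.

(G2) A normal variable with standard deviation $S$ and any mean has modulus less than $\tau S$ with probability at most $\tau$.

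We begin with a linear problem. Put $\hat T_j=T_j\times\mathbb R$, and let $\alpha_j=(a_j,\beta_j)$ be independent standard normal vectors in these spaces. Almost surely, their common orthogonal complement in $\mathbb R^{N+1}$ is spanned by

$$\nu=(-A^{-1}\beta,\,1).$$

A *probe of row $j$* chooses $v\in\hat T_j$ and observes $\alpha_j\cdot v$.

DEFINITION 7.2. Let $m\in\{0,\dots,q\}^N$. A set $I$ of rows is *deficient* for $m$ if it has no ordering in which each $i\in I$ satisfies $m_i\ge1+d(i,H)$, where $H$ is the set of predecessors of $i$. We call $m$ deficient if $\{1,\dots,N\}$ is deficient for it.

The empty set is not deficient. If $I$ is deficient and $i\in I$, then by considering orderings with $i$ last we see that

$$I\setminus\{i\}\ \text{is deficient,}\quad\text{or}\quad m_i\le d(i,I\setminus\{i\}). \tag{7.3}$$

LEMMA 7.1. *For each $\theta\in(0,1)$ there is a $\delta>0$, depending only on $\theta$, $q$ and the $T_j$, such that every Borel adaptive procedure with $q$ probes has the following property with probability at least $1-\theta$. For each deficient $m$ there are a row $j$ and a unit vector $w\in\hat T_j$ such that $|w\cdot\nu|\ge\delta$ and $w$ is orthogonal to the first $m_j$ probes of row $j$ (to all of them, if there are fewer).*

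*Proof.* Fix $m$. Call a probe of row $j$ *counted* if it is among the first $m_j$ probes of that row. Let $W_j(t)$ be the orthogonal complement in $\hat T_j$ of the counted probes of row $j$ made up to time $t$. Its codimension in $\hat T_j$ is at most $m_j$.

Let $K_I\subseteq\mathbb R^{N+1}$ be the orthogonal complement of $\{\alpha_j:j\in I\}$. For subspaces $W,K$ and nonempty $I$, write

$$[W,K]=\max_{w\in W,\ \|w\|\le1}\|P_Kw\|,\qquad D_I(t)=\max_{j\in I}\,[W_j(t),K_I].$$

*The effect of one probe.* Let probe $t$ concern row $i$. If $i\notin I$, then $D_I(t)=D_I(t-1)$. If $i\in I$, put

$$L=K_{I\setminus\{i\}},\qquad E=\max_{j\in I}\,[W_j(t),L]\le1 .$$

We claim that for $\tau>0$ the inequality

$$E\,D_I(t-1)\le(2+\|\alpha_i\|/\tau)\,D_I(t) \tag{7.4}$$

fails with probability at most $\tau$.

Condition on the first $t-1$ answers. They determine $i$ and all the $W_j(t)$. If $W_i(t)=W_i(t-1)$, then $D_I(t)=D_I(t-1)$ and (7.4) holds. Otherwise $W_i(t-1)$ is the orthogonal sum of $W_i(t)$ and the span of a unit vector $v$. Probe $t$ is then counted, so $v$ is orthogonal to *all* earlier probes of row $i$. By (G1), $\xi=\alpha_i\cdot v$ is standard normal and independent of $\alpha_i-\xi v$ and of the other rows. Condition on these also. Now $L$ and $E$ are fixed, and we may assume $E>0$.

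Choose $j\in I$ and a unit vector $w\in W_j(t)$ with $\|P_Lw\|=E$. Put $e=P_Lw/E$, and let $\Pi$ be the projection onto $L\cap e^\perp$. None of these depends on $\xi$.

The vector $g=P_L\alpha_i$ is almost surely nonzero, and $K_I=L\cap g^\perp$. If $s$ is the sine of the angle between $e$ and $g$, then

$$\|P_{K_I}e\|=s,\qquad \|\Pi\alpha_i\|=s\|g\|\le s\|\alpha_i\|,\qquad D_I(t)\ge\|P_{K_I}w\|=Es .$$

The vector $\Pi\alpha_i$ is a fixed vector plus $\xi\,\Pi v$. By (G2), with probability at least $1-\tau$ we have $\|\Pi\alpha_i\|\ge\tau\|\Pi v\|$. Since $P_Lv=\Pi v+(v\cdot e)e$, it then follows that

$$\|P_{K_I}v\|\le\|\Pi v\|+s\le(1+\|\alpha_i\|/\tau)\,s .$$

Finally, $D_I(t-1)\le D_I(t)+\|P_{K_I}v\|$. Multiplying by $E$ and using $Es\le D_I(t)$ gives (7.4).

*Choice of constants.* Choose $\tau$ with $(q+1)^{N+1}2^N\tau\le\theta/2$. With probability at least $1-\theta/2$, (7.4) then holds for all $m$, $I$ and $t$ to which it applies.

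For $i\notin I$, the rank of $P_{K_I}$ on $\hat T_i$ equals $\dim P_{\hat T_i}K_I$. The space $K_I$ is spanned by $\nu$ and the vectors $(v,0)$ with $v$ orthogonal to all $a_j$, $j\in I$. By Lemma 4.1 this rank is almost surely $1+d(i,I)$. Moreover $D_I(0)\ge1/\|\nu\|$, since $(0,1)\in\hat T_j$.

We can therefore choose $R>0$ and $\sigma\in(0,1]$, independently of the procedure, such that with probability at least $1-\theta/2$:

- every $\|\alpha_j\|$ is at most $R$, and every $D_I(0)$ is at least $\sigma$;
- for all $i\notin I$, the restriction of $P_{K_I}$ to $\hat T_i$ has $1+d(i,I)$ singular values which are at least $\sigma$.

*Induction on the set of rows.* Suppose that both events occur. Put

$$\gamma=(2+R/\tau)^{-1},\qquad\delta_0=\sigma,\qquad\delta_l=\sigma(\gamma\delta_{l-1})^q\le\sigma .$$

We show by induction on $|I|$ that $D_I(t)\ge\delta_{|I|}$ for all deficient $I$ and all $t\le q$.

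Let probe $t$ concern $i\in I$, and apply (7.3). If $I\setminus\{i\}$ is deficient, then $E\ge D_{I\setminus\{i\}}(t)\ge\delta_{|I|-1}$. Otherwise $W_i(t)$ has codimension at most $d(i,I\setminus\{i\})$ in $\hat T_i$. It then contains a unit vector in the span of the leading $1+d(i,I\setminus\{i\})$ singular vectors, so $E\ge\sigma$. In both cases (7.4) gives

$$D_I(t)\ge\gamma\,\delta_{|I|-1}\,D_I(t-1).$$

There are at most $q$ such probes and $D_I(0)\ge\sigma$, so the induction is complete.

For $I=\{1,\dots,N\}$ and $t=q$ we obtain a row $j$ and a unit vector $w\in W_j(q)$ with $|w\cdot\nu|\ge\delta_N\|\nu\|\ge\delta_N$. ∎

*Proof of Theorem 7.1.* Fix $\theta\in(0,1)$, and let $0<\varepsilon\le1$. All constants below are independent of $\varepsilon$.

*Part 1: random systems expanded about $x$.* Let $x$, $\beta$, the $a_j\in T_j$ and the coefficients of the $b_j$ be independent and standard normal. Run the method from $x$ on

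$$f_j(z)=\varepsilon\beta_j+a_j\cdot(z-x)+b_j(z-x). \tag{7.5}$$

Given $x$, $b$ and $\omega$, evaluating $f_j$ at $z$ is equivalent to probing row $j$ with $(P_j(z-x)/\varepsilon,\,1)$. Hence the conclusion of Lemma 7.1 holds with probability at least $1-\theta$.

Let $\mathcal P_j$ be the space of polynomials of degree at most $k+1$ in the coordinates of $P_j(z-x)$. Let $|p|_\varepsilon$ be the Euclidean norm of the coefficients of $p$, after the constant term has been divided by $\varepsilon$. Given $x$, the $f_j$ are independent and standard normal in these spaces.

By (G1), given $x$, $\omega$ and the first $t-1$ answers, $f_j(z_t)$ is normal. Its standard deviation is the maximum of $|p(z_t)|$ over those $p\in\mathcal P_j$ with $|p|_\varepsilon\le1$ which vanish wherever $f_j$ was evaluated before time $t$. Put $\tau'=\theta/(N(q+1))$. By (G2), with probability at least $1-\theta$,

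$$\tau'\,|p(z_t)|\le|p|_\varepsilon\,|f_j(z_t)| \tag{7.6}$$

for all $j$, all $t\le q+1$, and all $p\in\mathcal P_j$ vanishing at those earlier points.

Let $B_\varepsilon$ be the set of $(x,\beta,a,b,\omega)$ for which one of these two conclusions fails. Its probability is at most $2\theta$.

*Part 2: passage to a fixed system.* Now let $\zeta=(r,\beta,a,b)$ be standard normal. Take the system (7.1), which does not depend on $\varepsilon$, and start from $x=r+\varepsilon A^{-1}\beta$. Expanding about $x$ puts the system in the form (7.5), with parameters $\Psi_\varepsilon(\zeta)=(x,\beta',a',b')$. Here

$$\beta_j'=\beta_j+\varepsilon^{-1}b_j(\varepsilon A^{-1}\beta),\qquad a_j'=a_j+\nabla b_j(\varepsilon A^{-1}\beta).$$

Since $b_j$ has no terms of degree below 2, the map $\Psi_\varepsilon(\zeta)$ is smooth in $(\varepsilon,\zeta)$ wherever $\det A\neq0$, including at $\varepsilon=0$. Also $\Psi_0$ is the identity.

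Choose a compact set $\mathcal C\subset\{\det A\ne0\}$ of probability at least $1-\theta$. On a compact neighborhood of $\mathcal C$, the maps $\Psi_\varepsilon$ tend to the identity in $C^1$. For small $\varepsilon$ they are therefore injective on $\mathcal C$. Their Jacobian determinants, and the ratios of the normal densities at $\zeta$ and $\Psi_\varepsilon(\zeta)$, tend to 1 uniformly there. A change of variables gives

$$\Pr\{\zeta\in\mathcal C,\ (\Psi_\varepsilon(\zeta),\omega)\in B_\varepsilon\}\le2\Pr(B_\varepsilon)\le4\theta .$$

Thus, for small $\varepsilon$, with probability at least $1-5\theta$ we have $\zeta\in\mathcal C$ and both conclusions of Part 1 for the primed parameters. On this event,

$$\|x-r\|\le C\varepsilon,\qquad \nu'=(-A'^{-1}\beta',1)=((r-x)/\varepsilon,\,1)+O(\varepsilon). \tag{7.7}$$

*Part 3: the error on this event.* Let $n_j$ be the number of evaluations of $f_j$, and put $m_j=\max(n_j-k,0)$. This vector is deficient: either some $m_j=0$, or $\sum m_j=q-kN<c$. Take $j$ and $w=(w',w_0)$ from Lemma 7.1, and set

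$$p_0(z)=w'\cdot(z-x)+\varepsilon w_0 .$$

Then $|p_0|_\varepsilon=1$, and $p_0$ vanishes at the first $m_j$ evaluation points of $f_j$. By (7.7), $|p_0(r)|\ge\delta\varepsilon/2$ for small $\varepsilon$.

Put $\kappa=n_j-m_j\le k$. Let $z^0,\dots,z^{\kappa-1}$ be the remaining evaluation points of $f_j$, in order, and let $z^\kappa=\Phi(x)$. Write $e_l=\|P_j(z^l-r)\|$. For $l=0,\dots,\kappa$ we construct $p_l\in\mathcal P_j$ which vanishes at the evaluation points of $f_j$ preceding $z^l$ and satisfies

$$\deg p_l\le l+1,\qquad|p_l|_\varepsilon\le C,\qquad|p_l(r)|\ge\varepsilon^{2^l}/C. \tag{7.8}$$

We already have $p_0$. Suppose that $p_l$ has been constructed. Both $p_l$ and $f_j$ depend only on $P_jz$ and have bounded coefficients about $r$, and $f_j(r)=0$. If $e_l\le1$, then (7.6) gives

$$|p_l(r)|\le|p_l(z^l)|+Ce_l\le C|f_j(z^l)|+Ce_l\le Ce_l .$$

In every case, therefore,

$$\min(e_l,1)\ge\varepsilon^{2^l}/C. \tag{7.9}$$

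If $l<\kappa$, put

$$\lambda(z)=\frac{P_j(z^l-r)\cdot(z^l-z)}{e_l\max(e_l,1)},\qquad p_{l+1}=\lambda\,p_l .$$

The affine function $\lambda$ vanishes at $z^l$ and equals $\min(e_l,1)$ at $r$. Its gradient lies in $T_j$ and has norm at most 1. Hence $p_{l+1}$ has bounded coefficients, and its constant term $\lambda(x)p_l(x)$ is $O(\varepsilon)$. Together with (7.9), this proves (7.8) for $l+1$.

Taking $l=\kappa$ in (7.9), we obtain $\|\Phi(x)-r\|\ge\varepsilon^{2^k}/C$. By (7.7), for all small $\varepsilon$ the ratio (7.2) is at least a fixed positive constant with probability at least $1-5\theta$.

Let $Z$ be the Borel set of $\zeta$ with $\det A\ne0$ and $\beta\neq0$ for which (7.2) tends to zero in probability along $\varepsilon=1,\frac12,\frac13,\dots$. Dominated convergence gives $\Pr(Z)\le5\theta$. As $\theta$ was arbitrary, $Z$ is null. By Fubini's theorem, almost every $(r,a,b)$ admits a $\beta$, and hence a sequence $x\to r$, along which (7.2) does not tend to zero.

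Finally, let $k=0$ and allow directional derivatives. The derivative of $f_j$ along $v$ is the probe $(P_jv,0)$, so Lemma 7.1 still applies. Inequality (7.6) holds for every $p$ which gives the answer zero to all earlier questions about $f_j$, and $p_0$ has this property. Since $\kappa=0$, no other polynomial is needed. ∎

Theorems 6.1 and 7.1, with $k=0$ and $k=1$, give the exact costs.

COROLLARY 7.1. *Consider methods as in Definition 7.1, and require the stated estimate as $x\to r$ for every system satisfying* (H).

(a) *The least number of evaluations giving $\|\Phi(x)-r\|=O(\|x-r\|^2)$ is $c$. The same number is needed for $o(\|x-r\|)$.*

(b) *The least number giving $\|\Phi(x)-r\|=O(\|x-r\|^3)$ is $c+N$. The same number is needed for $o(\|x-r\|^2)$.*

REMARK. The exponent $2^k$ cannot be lowered for all structures at once. For $N$ uncoupled smooth equations we have $c=2N$, and for $k\ge1$ the derivative-free methods of [12] attain order $2^k$ with $(k+1)N<c+kN$ evaluations. We do not determine the exact cost of orders above three for a general structure.

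**8. Counts for Particular Systems.** Taking $H=\emptyset$ and $H=I$ in (1.2) gives

$$d(i,I)\le\min(\dim T_i,\ N-|I|). \tag{8.1}$$

Hence $c\le N(N+3)/2$. Equality holds if all $T_i=\mathbb R^N$; otherwise we gain by placing a proper subspace first. Likewise $c$ is at most Newton's count $N+\sum\dim T_i$. Here equality holds if all $T_i$ are lines; otherwise we gain by placing a larger subspace last.

Now let $T_i$ be the coordinate subspace of a set $S_i$ of unknowns. By the assumption in Section 2, we may number the unknowns so that $i\in S_i$. For a set $X$ of equations, put $\partial X=\bigcup_{j\in X}S_j\setminus X$. With $X=H\cup\{i\}$, formula (1.2) becomes

$$d(i,I)=1+\min\{|\partial X|:\ i\in X\subseteq I\cup\{i\}\}. \tag{8.2}$$

Let $\Gamma$ be the graph joining distinct $i,j$ when both $j\in S_i$ and $i\in S_j$. Let $M$ be its number of edges.

THEOREM 8.1. *For every pattern with $i\in S_i$, we have $c\ge2N+M$. If the pattern is symmetric, equality holds if and only if $\Gamma$ is chordal.*

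*Proof.* In any ordering, each $\partial X$ in (8.2) contains all the later neighbors of $i$. Summing over $i$ gives the inequality. An ordering attains equality exactly when, for each $i$, some admissible $\partial X$ consists of those neighbors alone.

Let the pattern be symmetric. A graph is chordal if and only if it has an ordering in which the later neighbors of every vertex are mutually adjacent [10].

Suppose that an ordering attains equality. Let $j$ have later neighbors $i$ and $l$, with $i$ before $l$, and take the set $X$ belonging to $i$. The vertex $j$ is adjacent to $i$ but is not in $\partial X$, so $j\in X$. Then $l\in\partial X$, and $l$ is adjacent to $i$. Thus $\Gamma$ is chordal.

Conversely, take an ordering of the stated kind. Let $X$ be the component of $i$ in the graph induced on $i$ and its predecessors. Any $l\in\partial X$ is later than $i$, and is joined to $i$ by a path whose interior vertices precede $i$. A shortest such path has no interior vertex, since the earliest one could be bypassed. Hence $l$ is a neighbor of $i$, and equality holds. ∎

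For a symmetric pattern, Newton's method with differences takes $2N+2M$ evaluations. Theorem 8.1 says that the off-diagonal cost $2M$ can at best be halved, as Brown halved it for full systems, and that this is possible exactly for chordal patterns.

EXAMPLE 8.1. Consider the band $S_i=\{j:-p'\le j-i\le p\}$, where $0\le p\le p'<N$. In the natural order, $X=\{1,\dots,i\}$ has $|\partial X|=\min(p,N-i)$. These numbers sum to $M$. By Theorem 8.1,

$$c=(p+2)N-\tfrac12p(p+1), \tag{8.3}$$

regardless of the larger bandwidth $p'$. A Hessenberg pattern thus has $c=3N-1$. In this case the method is a form of tearing, and Theorem 7.1 shows that it is optimal.

EXAMPLE 8.2. Let the pattern be symmetric, with $\Gamma$ both $p$-regular and $p$-connected. Every nonempty $X$ has $|\partial X|\ge\min(p,N-|X|)$. By (8.1) and (8.2), the $l$th equation in any ordering has $d=1+\min(p,N-l)$, so (8.3) holds again. Newton's count $(p+2)N$ is therefore within $p(p+1)/2$ of the optimum. This covers periodic tridiagonal systems $(p=2)$ and the periodic five-point grid $(p=4)$.

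TABLE 1

*Evaluations per quadratically convergent step for $N=100$, from the formulas above*

| Pattern | Newton, sparse differences | Brown | Algorithm A (optimal) |
|---|---:|---:|---:|
| Full | 10100 | 5150 | 5150 |
| Hessenberg | 5249 | 5150 | 299 |
| Band, $p=p'=10$ | 2090 | 5150 | 1145 |
| Tridiagonal | 398 | 5150 | 299 |
| Periodic tridiagonal | 400 | 5150 | 397 |
| Periodic $10\times10$ grid | 600 | 5150 | 590 |

REMARK. A minimizing ordering depends only on the $T_i$ and is found once, without evaluating $f$. One may use the recursion

$$c(\emptyset)=0,\qquad c(I)=\min_{i\in I}\big[c(I\setminus\{i\})+1+d(i,I\setminus\{i\})\big].$$

This takes time exponential in $N$, and we claim no polynomial-time procedure for general structures. Any other ordering $\pi$ still gives the convergence of Theorem 6.1, with $c_\pi$ in place of $c$.

## REFERENCES

1. M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, "The Gradient Complexity of Linear Regression," Proc. Conference on Learning Theory, 2020.

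2. R. P. Brent, "Some Efficient Algorithms for Solving Systems of Nonlinear Equations," SIAM J. Numer. Anal., Vol. 10 (1973), pp. 327–344.

3. R. P. Brent, S. Winograd and P. Wolfe, "Optimal Iterative Processes for Root-Finding," Numer. Math., Vol. 20 (1973), pp. 327–341.

4. K. M. Brown, "A Quadratically Convergent Newton-Like Method Based upon Gaussian Elimination," SIAM J. Numer. Anal., Vol. 6 (1969), pp. 560–569.

5. K. M. Brown and J. E. Dennis, Jr., "On the Second Order Convergence of Brown's Derivative-Free Method for Solving Simultaneous Nonlinear Equations," technical report, Yale University, 1971.

6. R. A. Castro Marín, "Proof of the Cordero-Torregrosa Conjecture for Methods with Arbitrary Rules and Its Refinement under Paired Function and Jacobian Evaluations," arXiv:2611.08801, 2026.

7. M. J. Colbrook, "Adversarial Wronskians: A Proof of the Kung–Traub Conjecture," arXiv:2610.40660, 2026.

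8. J. E. Dennis, Jr., J. M. Martínez and X. Zhang, "Triangular Decomposition Methods for Solving Reducible Nonlinear Systems of Equations," SIAM J. Optim., Vol. 4 (1994), pp. 358–382.

9. M. Dereziński, E. N. Epperly and R. A. Meyer, "The Matrix-Vector Complexity of $Ax=b$," arXiv:2602.04842, 2026.

10. D. R. Fulkerson and O. A. Gross, "Incidence Matrices and Interval Graphs," Pacific J. Math., Vol. 15 (1965), pp. 835–855.

11. A. Griewank and Ph. L. Toint, "Partitioned Variable Metric Updates for Large Structured Optimization Problems," Numer. Math., Vol. 39 (1982), pp. 119–137.

12. H. T. Kung and J. F. Traub, "Optimal Order of One-Point and Multipoint Iteration," J. Assoc. Comput. Mach., Vol. 21 (1974), pp. 643–651.

13. J. M. Martínez, "Generalization of the Methods of Brent and Brown for Solving Nonlinear Simultaneous Equations," SIAM J. Numer. Anal., Vol. 16 (1979), pp. 434–448.

14. H. Perfect, "A Generalization of Rado's Theorem on Independent Transversals," Proc. Cambridge Philos. Soc., Vol. 66 (1969), pp. 513–515.

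15. M. O. Rabin, "Solving Linear Equations by Means of Scalar Products," in Complexity of Computer Computations, Plenum, New York, 1972, pp. 11–20.

16. R. Rado, "A Theorem on Independence Relations," Quart. J. Math., Vol. 13 (1942), pp. 83–89.

17. D. V. Steward, "Partitioning and Tearing Systems of Equations," SIAM J. Numer. Anal., Vol. 2 (1965), pp. 345–365.
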